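\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ndtc}{N_{\text{dtc}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\fdan{f^\delta_{\alpha,N}}

\begin{document}

\title{Identifiability of pixel images from a fixed detector\\ in random angle tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study X-ray tomography with a fixed detector of finitely many cells and arbitrarily many angles, and ask whether the data determine pixel images of arbitrarily fine resolution. For a centred uniform detector with sharp cell boundaries, we prove that every image on a square grid, of any mesh size and position, is determined outside a disc around the axis of rotation. The radius of this disc is $3$ or $5/2$ cell widths, according to the parity of the number of cells, and it is optimal for spline cell profiles. The phenomenon is arithmetic: it fails for non-uniform grids, and it is governed by the rank of an elliptic curve. The inversion is stable with constants polynomial in the resolution. This gives rates for convex Tikhonov regularization from random angles without a source condition. On all but an arbitrarily small fraction of the grid, the rates match a lower bound valid for all estimators and all choices of angles.
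\end{abstract}

\section{Introduction}

A tomographic scanner has two resolutions. The number of views can be raised by measuring for longer, whereas the number of detector cells is fixed when the device is built. Classical sampling theory refines both together \cite{natterer}. Statistical inverse learning leads to a different limit, in which the same detector is used at more and more random angles.

This limit is the main application in the work of Bubba, Burger, Helin and Ratti \cite{bbhr} on convex regularization. Their forward operator is the \emph{semidiscrete Radon transform}
\begin{equation}\label{eq:A}
 [(Af)(\theta)]_j=\int \rho_j(x\cdot\theta)\,f(dx),\qquad j=1,\dots,\Ndtc,
\end{equation}
where $\rho_j$ is the sensitivity profile of the $j$th cell. The operator is far from injective. A radial function produces data independent of $\theta$, so every annulus around the axis supports an infinite-dimensional space of invisible functions. The analysis in \cite{bbhr} avoids this kernel through a source condition, and the computations there take place on a pixel grid.

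We ask whether the kernel survives this discretization: \emph{which pixel images are invisible to a fixed detector when all angles are available?} If the pixels are much smaller than the cells, one expects invisible images throughout the field of view. In fact they never extend beyond three cells from the axis.

We obtain the following results.
\begin{itemize}
\item Under rotation, each cell boundary stays tangent to a circle around the axis. To three such circles with radii in the integer ratio $\sigma_1:\sigma_2:\sigma_3$ we attach the elliptic curve
\begin{equation}\label{eq:E}
 E:\quad y^2=(x-\sigma_1^2)(x-\sigma_2^2)(x-\sigma_3^2).
\end{equation}
Theorem \ref{thm:three} shows that if $E$ has rank zero, then images on any square grid are determined outside the largest of the three circles. Centred uniform detectors satisfy this condition (corollary \ref{cor:uniform}).
\item Theorem \ref{thm:ghosts} gives converses for spline profiles. Without a grid, invisible point configurations and invisible sums of rectangles reach every distance from the axis. On grids, the third circle cannot be replaced by a smaller one. If no cell boundary meets the axis, the rank condition is also necessary.
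\item In section \ref{sec:rates} we prove stability with constants polynomial in the resolution $n$. We derive rates for Tikhonov regularization with any nonnegative convex penalty (theorem \ref{thm:upper}). For all but an arbitrarily small fraction of the grid points considered, order $n^2\log n$ random angles suffice and the error has the optimal order (theorem \ref{thm:lower}).
\end{itemize}

These results have limits. They require the ground truth to be exactly a grid image, and they do not cover infinitely smooth profiles. For the worst grid points of a uniform detector, our upper and lower bounds are both polynomial in $n$, but their exponents differ.

Most uniqueness theory in tomography concerns the opposite situation of finitely many angles and an ideal detector. Katz \cite{katz} treats pixel images. Gardner and Gritzmann \cite{gg} use number theory to show that any seven lattice directions determine convex lattice sets; see \cite{hs} for extensions. Our starting point, that a line of irrational slope contains at most one lattice point, is familiar from that field. The difficulty here is that the relevant slopes are dictated by the detector. The sparse recovery results of \cite{afst} also use an ideal detector, while the $\ell^1$ learning theory of \cite{rbhr} assumes an injective forward map.

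The closest geometric work we know concerns the problem of Barker and Larman \cite{bl} on sections by hyperplanes tangent to a sphere. Yaskin \cite{yaskin} proved that the volumes of these sections determine convex polytopes containing the sphere. Convexity is not available for signed pixel images, and theorem \ref{thm:ghosts} shows that the singularities produced by their vertices can cancel completely. The Diophantine system that decides the matter is a case of Euler's problem of concordant forms \cite{ono}. We are not aware of an earlier use of it in tomography.

Section \ref{sec:preliminaries} introduces detectors and images. Uniqueness is proved in section \ref{sec:unique}, and invisible images are constructed in section \ref{sec:ghosts}. Section \ref{sec:rates} treats stability and random angles. The number-theoretic results that we quote are stated in the appendix.

\section{Preliminaries}\label{sec:preliminaries}

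The field of view $\Omega$ is the open unit disc, centred on the axis of rotation. We identify $\R^2$ with $\mathbb C$, and an angle $\theta$ with the vector $(\cos\theta,\sin\theta)$. The uniform probability measure on the angles is $\mu$. We set $t_+^0=1$ for $t>0$ and $t_+^0=0$ otherwise. The notation $a\lesssim b$ means $a\le Cb$. Constants may depend on the detector, but never on the resolution, the number of angles or the noise level.

\subsection{Detectors}

A detector is a finite family of bounded Borel functions $\rho_j$ on $(-1,1)$. We denote their linear span by $\mathcal P$ and fix an integer $d\ge0$.

\begin{defn}
A number $s\in(-1,1)$ is an \emph{edge} if there is $\chi\in\mathcal P$ such that $\chi(t)-(t-s)_+^d$ is of class $C^d$. The \emph{radii} of the detector are the moduli of its nonzero edges. The detector is \emph{centred and uniform with $m$ cells} if its edges are $-1+2j/m$, $j=1,\dots,m-1$. It is a \emph{spline detector} if $\mathcal P$ is spanned by the polynomials of degree at most $d$ and the functions $(t-s)_+^d$, where $s$ runs through a finite set $S\subset(-1,1)$.
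\end{defn}

The indicator functions of the cells of a partition form a spline detector with $d=0$, and the hat functions form one with $d=1$. In \cite[section 6.1]{bbhr} the sinogram is integrated over each cell $I_j$ of a uniform partition against a continuous weight. This corresponds to $\rho_j(t)=1_{I_j}(t)\rho((t-t_j)/|I_j|)$, where $t_j$ is the midpoint. If $\rho(\pm\frac12)\ne0$, every interior cell boundary is an edge with $d=0$. Indeed, for $q=\rho(\frac12)/\rho(-\frac12)$, the only jump of $\sum_{j\ge i}q^j\rho_j$ is at the left endpoint of $I_i$.

\subsection{Images}

We consider two types of images $f$ with compact support in $\Omega$.
\begin{itemize}
\item Type $\ell=0$: a finite sum of point masses, $f=\sum_v c_v\delta_v$.
\item Type $\ell=1$: a finite linear combination of indicator functions of axis-parallel rectangles. In this case we write $\partial_1\partial_2f=\sum_vc_v\delta_v$.
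\end{itemize}
We call the real numbers $c_v=c_v(f)$ the \emph{weights} of $f$, and the points with $c_v\neq0$ its \emph{nodes}. A \emph{grid image} has its nodes in $x_0+\tau\Z^2$ for some $x_0\in\R^2$ and $\tau>0$. Grid images of type $1$ are the usual pixel images, and those of type $0$ occur in pixel-driven discretizations. A \emph{ghost} is a nonzero image with $Af=0$ almost everywhere.

For type $1$, integration over the quadrant $Q(x)$ with apex $x$ that points away from both coordinate axes gives
\begin{equation}\label{eq:quadrant}
 |f(x)|=\Big|\sum_{v\in Q(x)}c_v\Big|\le\sum_{|v|\ge|x|}|c_v|\qquad\text{for almost every }x.
\end{equation}
Thus, for either type, the weights outside a centred disc determine the image there.

Put $k=d+2\ell$. If $\chi\in\mathcal P$ and $\Psi$ is a $2\ell$-fold primitive of $\chi$, integration by parts yields the standard vertex formula
\begin{equation}\label{eq:vertex}
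 (\cos\theta\sin\theta)^\ell\int\chi(x\cdot\theta)\,f(dx)=\sum_vc_v\Psi(v\cdot\theta).
\end{equation}
For an edge $s$ we are therefore led to the function
\begin{equation}\label{eq:G}
 G_s(\theta)=\sum_vc_v\,(v\cdot\theta-s)_+^k .
\end{equation}
If $f$ is a ghost, then $G_s$ agrees almost everywhere with a $C^k$ function. For a spline detector we have $|G_s(\theta)|\lesssim|(Af)(\theta)|$ for all images $f$ and all $\theta$.

If $|v|>|s|$, the equation $v\cdot\theta=s$ has two solutions, the \emph{crossing directions}
\begin{equation}\label{eq:beta}
 \beta_s^\pm(v)=\frac{v\,\big(s\pm i\sqrt{|v|^2-s^2}\big)}{|v|^2}.
\end{equation}
At each of them, the $k$th angular derivative of $(v\cdot\theta-s)_+^k$ has a jump of modulus $k!\,(|v|^2-s^2)^{k/2}$. Between them, this function is a trigonometric polynomial of degree at most $k$. If $|v|\le|s|$, it equals a single such polynomial except at one angle at most.

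\section{Uniqueness on square grids}\label{sec:unique}

\subsection{A three-circle theorem}

\begin{lemma}\label{lem:tangent}
Let $f$ be a ghost, $r$ a radius of the detector and $v$ a node with $|v|>r$. Then each of the two tangents from $v$ to the circle $|x|=r$ contains a further node $v'$ with $|v'|>r$.
\end{lemma}

\begin{proof}
Take an edge $s$ with $|s|=r$. The tangents are the lines $x\cdot\beta=s$ with $\beta=\beta_s^\pm(v)$. The $k$th derivative of $G_s$ has no jump at $\beta$, while that of the term belonging to $v$ has one. So the term of another node $v'$ also contributes a jump at $\beta$. This means that $|v'|>r$ and $v'\cdot\beta=s$.
\end{proof}

Now suppose that the detector has three radii $r_j=h\sigma_j$, where $h>0$ and $0<\sigma_1<\sigma_2<\sigma_3$ are integers. We write $e_j=\sigma_j^2$, and let $E$ be the curve \eqref{eq:E}. The next lemma makes no rationality assumption on $v$ or $h$.

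\begin{lemma}\label{lem:squares}
Let $|v|>r_3$, and suppose that each of the six tangents from $v$ to the three circles is parallel to a nonzero integer vector. Then $\xi=|v|^2/h^2$ is rational, and $\xi-e_1$, $\xi-e_2$, $\xi-e_3$ are squares of nonzero rational numbers.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the group of arguments of the nonzero elements of $\Q(i)$. It consists of the angles whose tangent is rational or infinite. Put $\varphi_j=\arccos(r_j/|v|)\in(0,\pi/2)$ and $t_j=\tan\varphi_j$. The six tangents have normal angles $\arg v\pm\varphi_j$. Hence $2\varphi_j\in\Gamma$ and $\varphi_j-\varphi_1\in\Gamma$ for all $j$.

Suppose that $\varphi_1\notin\Gamma$. Then $t_1$ and $t_2$ are irrational. They solve the rational equations $t^2+2t\cot(2\varphi_j)-1=0$, and they generate the same quadratic field because $\varphi_2-\varphi_1\in\Gamma$. The conjugate of $t_j$ is $-1/t_j$. Therefore the trace of $\cos^2\varphi_j=(1+t_j^2)^{-1}$ from this field to $\Q$ is
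\[
 \frac1{1+t_j^2}+\frac1{1+t_j^{-2}}=1,\qquad j=1,2.
\]
This contradicts $\cos^2\varphi_2=(e_2/e_1)\cos^2\varphi_1$. So all $\varphi_j$ lie in $\Gamma$, and $\xi-e_j=(\sigma_jt_j)^2$ proves the claim.
\end{proof}

\begin{thm}\label{thm:three}
If $E$ has rank zero over $\Q$, then every ghost that is a grid image is supported in the disc $|x|\le r_3$.
\end{thm}

\begin{proof}
By \eqref{eq:quadrant} it suffices to exclude nodes with $|v|>r_3$. Suppose that such nodes exist. A line through two grid points is parallel to an integer vector, so lemmas \ref{lem:tangent} and \ref{lem:squares} apply to each of them. By proposition \ref{prop:elliptic}(a), each gives a point $P\in2E(\Q)$ with $x(P)=|v|^2/h^2$ and $y(P)\ne0$.

By proposition \ref{prop:elliptic}(b), the group $2E(\Q)$ is cyclic of order at most four. Thus $P$ has order three or four and is unique up to sign. All nodes with $|v|>r_3$ therefore lie on one circle. Lemma \ref{lem:tangent} for the radius $r_3$ shows that this finite set is invariant under rotation by $2\varphi_3$.

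Since $\tan\varphi_3$ is rational, $\exp(2i\varphi_3)$ is a root of unity in $\Q(i)$. Hence $\varphi_3=\pi/4$ and $x(P)=2e_3$. In particular $y(P)^2>e_3^3$, and the duplication formula gives
\[
 x(2P)-e_3=\frac{\big(e_3^2-(e_3-e_1)(e_3-e_2)\big)^2}{4y(P)^2}\in\Big(0,\frac{e_3}4\Big).
\]
So $2P$ is neither a point of order two nor equal to $-P$, which is a contradiction.
\end{proof}

\subsection{Uniform detectors}

The three smallest radii of a centred uniform detector are in the ratio $1:2:3$ if $m$ is even, and $1:3:5$ if $m$ is odd. The corresponding curves appear in the standard tables. We include the short descent for completeness.

\begin{lemma}\label{lem:descent}
If $(\sigma_1,\sigma_2,\sigma_3)$ is $(1,2,3)$ or $(1,3,5)$, then $E$ has no affine rational point with $y\ne0$.
\end{lemma}

\begin{proof}
Replacing $(x,y)$ by $(x+1,y)$ and by $(4x+1,8y)$, respectively, we obtain
\[
 y^2=x(x-3)(x-8)\qquad\text{and}\qquad y^2=x(x-2)(x-6).
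\]
Consider the homomorphism $\Phi$ of proposition \ref{prop:elliptic}(a). Real points have $x\ge0$, so the first entry of $\Phi$ lies in $\{1,2,3,6\}$. On both curves the $2$-torsion points attain all four values. To prove that the image of $\Phi$ has order four, it remains to exclude a value $(1,b,b)$ with squarefree $b\ne1$. A point with this value has $x=a^2/t^2$ with coprime integers $a$ and $t$.

On the first curve, $b\in\{-1,\pm5\}$ and $a^2-3t^2=bu^2$ for an integer $u$. If $b=\pm5$, reduction modulo $5$ shows that $5$ divides $a$ and $t$. If $b=-1$, then $3$ divides $a$ and $u$, and hence $t$.

On the second curve, $b\in\{-1,\pm2\}$, and
\[
 a^2-2t^2=bu^2,\qquad a^2-6t^2=bw^2
\]
for integers $u$ and $w$. If $b\in\{-1,2\}$, the second equation shows that $3$ divides $a$ and $w$, and hence $t$. If $b=-2$, then $a$ is even and $t$ is odd. This gives $w^2-u^2=2t^2\equiv2\pmod4$, which is impossible.

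Both curves therefore have rank zero. Modulo $7$, each cubic has three distinct roots, and its other four values are the non-residues $5,5,5,6$. Each reduction thus has four points. By proposition \ref{prop:elliptic}(c), the only rational points are the $2$-torsion points.
\end{proof}

\begin{cor}\label{cor:uniform}
Let the detector be centred and uniform with $m\ge7$ cells. Put $r_*=6/m$ for even $m$ and $r_*=5/m$ for odd $m$. If two images of the same type on the same square grid have the same data, then they coincide on $|x|>r_*$. The mesh size and position of the grid are arbitrary.
\end{cor}

\begin{proof}
The third radius is $r_*$. By lemma \ref{lem:descent}, theorem \ref{thm:three} applies to the difference of the images.
\end{proof}

\section{Construction of ghosts}\label{sec:ghosts}

From now on we consider a spline detector with edge set $S$. We construct ghosts by placing many rotated copies of a few points so that they share most of their crossing directions. The counting argument is the one used to solve linear equations in the group ring of an amenable group, which goes back to Tamari \cite{tamari}.

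\begin{lemma}\label{lem:count}
Let $J\subset(0,1)$ be an open interval containing no radius, and let
\[
 K>128(2k+1)|S|+8(k+1)^2 .
\]
Suppose that $z_1,\dots,z_K\in\mathbb C$ have distinct moduli in $J$. Let $H$ be the multiplicative group generated by $(3+4i)/5$ and the quotients $\beta_s^\pm(z_j)/\beta_s^\pm(z_1)$, taken with equal signs, for $s\in S$ with $|s|<|z_1|$. Then there is a ghost of type $\ell$ whose nodes have the form $\pm\zeta z_j$ or $\pm\overline{\zeta z_j}$ with $\zeta\in H$.
\end{lemma}

\begin{proof}
Let $B$ consist of $1$ and the listed generators, and let $B^L$ be the set of products of $L$ elements of $B$. Since $H$ is abelian and $(3+4i)/5$ has infinite order,
\[
 L+1\le|B^L|\le(L+1)^{|B|}.
\]
Hence there is $L$ such that $F=B^L$ satisfies $|F|\ge8$ and $|BF|\le2|F|$.

Let $Z$ consist of the points $\zeta z_j$, $\zeta\in F$, together with their images under reflection in one or both coordinate axes. On each of the $K$ circles, at least $(|F|-4)/4\ge|F|/8$ points of $Z$ lie in the open first quadrant. So the weights on $Z$ that are odd in both coordinates form a space of dimension at least $K|F|/8$.

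Fix $s\in S$. By \eqref{eq:beta}, the crossing directions of the points $\zeta z_j$, if there are any, lie in $BF\,\beta_s^+(z_1)\cup BF\,\beta_s^-(z_1)$. The whole of $Z$ thus has at most $16|F|$ crossing directions. Consequently, the requirement that $G_s=0$ almost everywhere imposes at most $16(2k+1)|F|$ linear conditions. The vanishing of all moments of $\sum c_v\delta_v$ of order at most $k$ imposes at most $(k+1)^2$ more. By the choice of $K$, some nonzero doubly odd weights satisfy all these conditions for all $s\in S$.

For $\ell=0$ put $f=\sum c_v\delta_v$. For $\ell=1$ put
\[
 f=\sum_{v_1,v_2>0}c_v\,1_{[-v_1,v_1]\times[-v_2,v_2]},
\]
which has the weights $c_v$ by oddness. Every $\Psi$ in \eqref{eq:vertex} is a combination of a polynomial of degree at most $k$ and the functions $(t-s)_+^k$. Hence $f$ is a ghost.
\end{proof}

\begin{thm}\label{thm:ghosts}
Consider a spline detector, either type of image, and a nonempty open interval $J\subset(0,1)$.
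\begin{itemize}
\item[(i)] There is a ghost whose nodes all have their moduli in $J$.
\end{itemize}
Suppose further that the three smallest radii are $r_j=h\sigma_j$ as above. Let $r_4$ be the next radius, or $1$ if there is none. Then the ghost can be chosen to be a grid image in each of the following cases:
\begin{itemize}
\item[(ii)] $J\subset(r_2,r_3)$;
\item[(iii)] $J\subset(r_3,r_4)$, $0\notin S$ and $E$ has positive rank.
\end{itemize}
In particular, the radius in corollary \ref{cor:uniform} is optimal for spline detectors. If $0\notin S$, all grid ghosts are supported in $|x|\le r_3$ if and only if $E$ has rank zero.
\end{thm}

\begin{proof}
Statement (i) follows from lemma \ref{lem:count} after shrinking $J$. For the other statements, it suffices to find infinitely many rational $\xi$ with $h\sqrt\xi\in J$ such that
\begin{itemize}
\item[(a)] $\xi-e_j$ is a rational square for each radius $r_j$ below $J$;
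\item[(b)] if $0\in S$, the quotient of any two of these numbers $\xi$ is a rational square.
\end{itemize}
Indeed, take $K$ of the points $z=h(\sigma_1+i\sqrt{\xi-e_1})$, which have modulus $h\sqrt\xi$. By (a) and \eqref{eq:beta}, their crossing directions for $s\ne0$ lie in $\Q(i)$. For $s=0$ the crossing directions are $\pm iz/|z|$, and their quotients lie in $\Q(i)$ by (b). Thus $H\subset\Q(i)$. The finitely many nodes given by lemma \ref{lem:count} lie in $h\Q^2$, and hence on a square grid.

In case (iii), $2E(\Q)$ is an infinite subgroup of the identity component of $E(\R)$. This component is a circle group, so the subgroup is dense in it. Its abscissae are therefore dense in $[e_3,\infty)$, and they satisfy (a) by proposition \ref{prop:elliptic}(a).

In case (ii), rational points are dense on the hyperbola $a^2-b^2=e_2-e_1$. Hence there are infinitely many $D=a^2+e_1=b^2+e_2$ with $a,b\in\Q$ and $h\sqrt D\in J$. For each of them, $P=(D^2,D^2ab)$ is a rational point of
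\[
 E_D:\quad Y^2=X(X-De_1)(X-De_2).
\]
Over $\R$, the substitution $X=Dx$, $Y=D^{3/2}y$ identifies $E_D$ with the fixed curve $y^2=x(x-e_1)(x-e_2)$, on which $P$ has abscissa $D$. If $P$ has finite order, then $24P=0$ by proposition \ref{prop:elliptic}(b). This happens for only finitely many $D$.

Choose $D$ such that $P$ has infinite order. Since $E_D(\R)$ is compact, the odd multiples of $P$ accumulate at $P$. They all have the image $(1,D,D)$ under $\Phi$. Their values $\xi=X/D$ thus satisfy (a) and (b), and infinitely many satisfy $h\sqrt\xi\in J$.
\end{proof}

\begin{rem}
The position of the axis matters. Suppose that the cells have equal width and the axis lies a quarter of a cell from a cell boundary. The first three radii are then in the ratio $1:3:5$, and theorem \ref{thm:three} applies. If the distance is a sixth of a cell, the ratio is $1:5:7$. After a translation, $E$ becomes $y^2=x^3-576x$. Its point $(25,35)$ has infinite order by proposition \ref{prop:elliptic}(c), so grid ghosts pass beyond the third circle. This is the curve that makes $6$ a congruent number.
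\end{rem}

\section{Stability and convergence rates}\label{sec:rates}

We continue with a spline detector. Fix $\bar r\in(0,1)$ such that $S_0=\{s\in S:0<|s|<\bar r\}$ is nonempty; constants may now depend on $\bar r$. Let
\[
 \Lambda_n=n^{-1}\Z^2\cap\Omega,\qquad \Lambda_n'=\{v\in\Lambda_n:|v|\ge\bar r\},
\]
and let $X_n$ be the space of images of type $\ell$ with nodes in $\Lambda_n$. We measure errors in the weights. For type $1$ these are mixed differences of pixel values, and \eqref{eq:quadrant} gives
\[
 \norm f^2_{L^\infty(|x|\ge\bar r)}\lesssim n^2\sum_{v\in\Lambda_n'}c_v(f)^2 .
\]
For a probability measure $\nu$ on the angles, $\norm\cdot_\nu$ is the norm of $Y_\nu=L^2(\nu;\R^{\Ndtc})$.

\subsection{Isolated grid points}

We call $v\in\Lambda_n'$ \emph{$\Delta$-isolated} if there are $s\in S_0$ and $\beta\in\{\beta_s^+(v),\beta_s^-(v)\}$ such that
\begin{equation}\label{eq:isolated}
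 |v'\cdot\beta-s|=|(v'-v)\cdot\beta|\ge2\Delta\qquad\text{for all }v'\in\Lambda_n\setminus\{v\}.
\end{equation}

\begin{prop}\label{prop:isolated}
\begin{itemize}
\item[(i)] For a centred uniform detector with $m\ge7$ and $\bar r>r_*$, every point of $\Lambda_n'$ is $\frac14m^{-2}n^{-4}$-isolated.
\item[(ii)] For any spline detector and any $\eta>0$ there is $c>0$ such that, for large $n$, all but $\eta n^2$ points of $\Lambda_n'$ are $cn^{-2}$-isolated.
\item[(iii)] Let $M\ge1$. For almost every $(s_1,\dots,s_M)\in(0,\bar r)^M$ the following holds. If these numbers are edges, then for large $n$ every point of $\Lambda_n'$ is $n^{-2-4/M}$-isolated.
\end{itemize}
\end{prop}

\begin{proof}
(i) The edges lie in $m^{-1}\Z$. By lemma \ref{lem:descent} there is $s\in S_0$ such that $a=\sqrt{|v|^2-s^2}$ is irrational. Put $w=v'-v$ and $v^\perp=iv$. The two numbers
\[
 w\cdot\beta_s^\pm(v)=|v|^{-2}\big(s\,w\cdot v\pm a\,w\cdot v^\perp\big)
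\]
are nonzero, since otherwise $w\cdot v^\perp=w\cdot v=0$. Their product is
\[
 |v|^{-2}\big(s^2|w|^2-(w\cdot v^\perp)^2\big).
\]
The bracket is a nonzero integer multiple of $m^{-2}n^{-4}$. Both factors have modulus at most $2$, so both have modulus at least $\frac12m^{-2}n^{-4}$.

(ii) Fix $s\in S_0$, and let $\Delta=cn^{-2}$ with $c<1/8$. Suppose that $v$ is not $\Delta$-isolated, and put $\beta=\beta_s^+(v)$. Then there is a primitive $w\in\Z^2$ with $|w|\le2n$ and $|w\cdot\beta|<2n\Delta$. From $\det(v,w)=s\,(w\cdot\beta^\perp)-(v\cdot\beta^\perp)(w\cdot\beta)$ we obtain
\[
 \big|\,|\det(nv,w)|-n|s||w|\,\big|\le2n|w\cdot\beta|<4c .
\]
The determinant is an integer. For given $w$, this confines $v$ to two lines parallel to $w$, each containing at most $1+2n/|w|\le4n/|w|$ points of $\Lambda_n$. Splitting the sum over $w$ at $|w|=\gamma n$, we see that the number of non-isolated points is at most
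\begin{equation}\label{eq:badcount}
 C\gamma n^2+\frac8\gamma\,\#\big\{w\in\Z^2\cap[-2n,2n]^2:\operatorname{dist}(ns|w|,\Z)\le4c\big\}.
\end{equation}

The numbers $ns|w|$ become equidistributed modulo one as $n\to\infty$. To see this, fix an integer $j\ne0$ and $\gamma'>0$. Where $\gamma'n\le|w_1|,|w_2|\le2n$, the derivative
\[
 \partial_{w_1}^3\big(jns|w|\big)=-3jns\,w_1w_2^2\,|w|^{-5}
\]
has modulus comparable to $1/n$. Applying proposition \ref{prop:vdc} for each $w_2$, we find that the sum of $\exp(2\pi ijns|w|)$ over this region is $O(n^{11/6})$. The remaining terms number $O(\gamma'n^2+n)$, and $\gamma'$ is arbitrary. Weyl's criterion gives the equidistribution.

The cardinality in \eqref{eq:badcount} is therefore $(128c+o(1))n^2$. The choice $c=\gamma^2$ with small $\gamma$ proves (ii).

(iii) For $w\ne0$, the angles $\beta$ with $|w\cdot\beta|<2n\Delta$ have measure at most $Cn\Delta/|w|$. Their union over $w\in\Z^2$ with $0<|w|\le2n$ has measure at most $Cn^2\Delta$. For fixed $v$, the angle of $\beta_s^+(v)$ is monotone in $s$, with derivative of modulus at least one. Hence the tuples for which some $v\in\Lambda_n'$ is not $\Delta$-isolated have measure at most $Cn^2(Cn^2\Delta)^M$. For $\Delta=n^{-2-4/M}$ this is summable in $n$, and the Borel--Cantelli lemma applies.
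\end{proof}

\subsection{Stability bounds}

Put $\Delta_0=\min_{s\in S_0}\sqrt{\bar r^2-s^2}$.

\begin{prop}\label{prop:stable}
Let $W\subset\Lambda_n'$ consist of $\Delta$-isolated points, where $\Delta\le\Delta_0$. There are $(2k+2)|W|$ arcs of length $\Delta/(4k+2)$ with the following property. If $\nu(I)\ge\mu(I)/2$ for each of these arcs $I$, then
\[
 \sum_{v\in W}c_v(f)^2\lesssim\Delta^{-2k-1}\norm{Af}_\nu^2\qquad\text{for all }f\in X_n.
\]
\end{prop}

\begin{proof}
For $v\in W$ choose $s$ and $\beta$ as in \eqref{eq:isolated}. Let $I_v$ be the open arc of length $2\Delta$ centred at $\beta$. For $v'\ne v$ the function $v'\cdot\theta-s$ has no zero in $I_v$. So on this arc
\[
 G_s(\theta)=p(\theta)+c_v(v\cdot\theta-s)_+^k,
\]
where $p$ is a trigonometric polynomial of degree at most $k$. The derivative of $v\cdot\theta$ at $\beta$ has modulus at least $\Delta_0$, and the second derivative is bounded by one. Hence $v\cdot\theta-s$ is negative on one half of $I_v$, and at least $\Delta_0|\theta-\beta|/2$ on the other.

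Divide each half into $4k+2$ equal parts, and keep every second part, starting with the second from $\beta$. Let $I^1,\dots,I^{2k+1}$ be the parts kept on the negative side, and let $I^0$ be one of those on the positive side. For any $t_j\in I^j$ we have $p(t_j)=G_s(t_j)$ when $j\ge1$. Trigonometric interpolation gives
\[
 p(t_0)=\sum_{j=1}^{2k+1}G_s(t_j)\prod_{\substack{1\le l\le2k+1\\ l\ne j}}\frac{\sin((t_0-t_l)/2)}{\sin((t_j-t_l)/2)} .
\]
The products are bounded in terms of $k$. It follows that
\[
 c_v^2\Delta^{2k}\lesssim|G_s(t_0)-p(t_0)|^2\lesssim\sum_{j=0}^{2k+1}|(Af)(t_j)|^2 .
\]
Averaging each $t_j$ over $I^j$ with respect to $\nu$ yields $c_v^2\Delta^{2k+1}\lesssim\int_{I_v}|Af|^2\,d\nu$. By \eqref{eq:isolated}, the arcs $I_v$ belonging to the same edge are disjoint. Summation over $v$ completes the proof.
\end{proof}

The visibility of a single weight is measured by
\[
 \kappa_v(\nu)=\inf\{\norm{Af}_\nu:f\in X_n,\ c_v(f)=1\}.
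\]
Propositions \ref{prop:isolated}(ii) and \ref{prop:stable} give $\kappa_v(\mu)\gtrsim n^{-2k-1}$ for most $v$. No distribution of the angles improves this order.

\begin{prop}\label{prop:kappa}
For each $\eta>0$ there is $C_\eta$ such that, for large $n$ and every probability measure $\nu$, all but $\eta n^2$ points $v\in\Lambda_n'$ satisfy $\kappa_v(\nu)\le C_\eta n^{-2k-1}$.
\end{prop}

\begin{proof}
Let $T$ be the set of angles within distance $\gamma$ of a multiple of $\pi/2$. Discard the points $v$ with $v\cdot\theta\in S$ for some $\theta\in T$. They lie in $4|S|$ axis-parallel strips of width $2\gamma$, so there are at most $\eta n^2/2$ of them if $\gamma$ is small and $n$ is large. For $t>0$, let $W$ be the set of remaining points with $\kappa_v(\nu)\ge t$. Let $\Psi$ be the vector of $2\ell$-fold primitives of the profiles, and define
\[
 U:\R^W\to Y_\nu,\qquad (Uc)(\theta)=\sum_{v\in W}c_v\Psi(v\cdot\theta).
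\]

Removing $L$ equispaced points and at most $L$ quantiles of $\nu$ cuts the circle into open arcs of length at most $2\pi/L$ and mass at most $1/L$. Consider the functions whose components are trigonometric polynomials of degree at most $k$ on each arc, with arbitrary values at the removed points. The orthogonal projection $\Pi$ onto them has rank at most $CL$. The function $(v\cdot\theta-s)_+^k$ is such a polynomial on all but two arcs, and on these it is at most $(2\pi/L)^k$. Thus, in the Hilbert--Schmidt norm,
\[
 \norm{(I-\Pi)U}_{HS}^2\lesssim|W|L^{-2k-1}.
\]

Let $Z\subset\R^W$ consist of the vectors $c$ that have zero sum along every row and column of the grid and satisfy $\Pi Uc=0$ and $Uc=0$ on $T$. On each of the four arcs of $T$, the function $Uc$ is a trigonometric polynomial of degree at most $k$. So $Z$ has codimension at most $C(L+n)$.

Each $c\in Z$ is the weight vector of some $f\in X_n$. For type $1$ one takes $f(x)=\sum_{v_1>x_1,\,v_2>x_2}c_v$. By \eqref{eq:vertex}, and the continuity of $Af$ for type $1$,
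\[
 Af=\mathcal M(I-\Pi)Uc,
\]
where $\mathcal M$ is multiplication by the bounded function $1_{T^c}(\cos\theta\sin\theta)^{-\ell}$.

For $v\in W$, the functional $Af\mapsto c_v(f)$ is well defined on $A(X_n)\subset Y_\nu$ and has norm at most $1/t$. Extending these functionals to $Y_\nu$, we obtain $B:Y_\nu\to\R^W$ with $\norm B_{HS}^2\le|W|/t^2$. The operator $B\mathcal M(I-\Pi)U$ is the identity on $Z$, so its trace norm is at least $\dim Z$. Therefore
\[
 |W|-C(L+n)\le\norm B_{HS}\norm{\mathcal M}\norm{(I-\Pi)U}_{HS}\le C_\gamma|W|L^{-k-1/2}/t .
\]
For $t=2C_\gamma L^{-k-1/2}$ we get $|W|\le2C(L+n)$. It remains to take $L=\lfloor c'n^2\rfloor$ with a small $c'>0$.
\end{proof}

\subsection{Regularization with random angles}

Let $f^\dagger\in X_n$, and suppose that we observe
\[
 g_i^\delta=(Af^\dagger)(\theta_i)+\delta\epsilon_i,\qquad i=1,\dots,N.
\]
The angles are drawn independently from $\mu$, and $\mu_N$ is their empirical measure. The noise vectors are independent of each other and of the angles, with mean zero and covariance at most the identity. For a convex penalty $R\ge0$ with $R(f^\dagger)<\infty$ and a parameter $\alpha\ge0$, let $\fdan$ be a measurable minimizer over $X_n$ of
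\[
 \frac1{2N}\sum_{i=1}^N|(Af)(\theta_i)-g_i^\delta|^2+\alpha R(f).
\]
We write $\E_\epsilon$ for the expectation over the noise, and set
\[
 \mathcal E(\hat f;W)=\E_\epsilon\sum_{v\in W}|c_v(\hat f)-c_v(f^\dagger)|^2 .
\]

\begin{thm}\label{thm:upper}
Let $n$ be large and $\alpha R(f^\dagger)\le n^2\delta^2/N$. In the three cases of proposition \ref{prop:isolated}, the following bounds hold with probability at least $1-1/n$ over the angles.
\begin{itemize}
\item[(i)] For a centred uniform detector and $N\ge Cn^4\log n$,
\[
 \mathcal E(\fdan;\Lambda_n')\lesssim n^{8k+6}\,\delta^2/N .
\]
\item[(ii)] For any spline detector there is a deterministic set $W_n$ containing all but $\eta n^2$ points of $\Lambda_n'$ such that, for $N\ge C_\eta n^2\log n$,
\[
 \mathcal E(\fdan;W_n)\le C_\eta\,n^{4k+4}\,\delta^2/N .
\]
\item[(iii)] For almost every choice of $M$ edges in $(0,\bar r)$ and $N\ge Cn^{2+4/M}\log n$,
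\[
 \mathcal E(\fdan;\Lambda_n')\lesssim n^{4k+4+(8k+4)/M}\,\delta^2/N .
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $W$ and $\Delta$ be given by proposition \ref{prop:isolated}. By the Chernoff bound, $\mu_N$ satisfies the hypothesis of proposition \ref{prop:stable} with probability at least $1-Cn^2\exp(-cN\Delta)$. In each case this is at least $1-1/n$.

Give the sample space the norm $(N^{-1}\sum_i|y_i|^2)^{1/2}$. Let $\Pi_N$ be the orthogonal projection onto the noise-free samples of elements of $X_n$, and put $u=\fdan-f^\dagger$. Comparing the values of the functional at $\fdan$ and $f^\dagger$, we get
\[
 \tfrac12\norm{Au}_{\mu_N}^2\le\delta\norm{Au}_{\mu_N}\norm{\Pi_N\epsilon}+\alpha R(f^\dagger).
\]
Since $\E_\epsilon\norm{\Pi_N\epsilon}^2\le\dim X_n/N$, Young's inequality gives $\E_\epsilon\norm{Au}_{\mu_N}^2\lesssim n^2\delta^2/N$. Proposition \ref{prop:stable} now yields $\mathcal E(\fdan;W)\lesssim\Delta^{-2k-1}n^2\delta^2/N$. Inserting the three values of $\Delta$ proves the claims.
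\end{proof}

For $\alpha=0$ these bounds are uniform over $X_n$. The next result shows that (ii) has the optimal order, and that the exponent in (iii) approaches the optimal one as $M$ grows.

\begin{thm}\label{thm:lower}
Let the noise be standard Gaussian, $\delta>0$ and $n$ large. Let $W\subset\Lambda_n'$ contain at least half of the points of $\Lambda_n'$. For every fixed choice of $N$ angles and every estimator $\hat f$,
\[
 \sup_{f^\dagger\in X_n}\mathcal E(\hat f;W)\gtrsim n^{4k+4}\,\delta^2/N .
\]
\end{thm}

\begin{proof}
Fix a Euclidean norm on $X_n$, and take a centred Gaussian prior with precision $\tau I$. The posterior variance of $c_v$ does not depend on the observed values, and equals
\[
 \sup_{f\in X_n}\big\{2c_v(f)-N\delta^{-2}\norm{Af}_{\mu_N}^2-\tau|f|^2\big\}.
\]
As $\tau\downarrow0$, it increases to $\delta^2/(N\kappa_v(\mu_N)^2)$. The worst-case risk dominates each Bayes risk, so it is at least
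\[
 \frac{\delta^2}N\sum_{v\in W}\kappa_v(\mu_N)^{-2}.
\]
We have $|\Lambda_n'|\gtrsim n^2$. Proposition \ref{prop:kappa}, with a fixed $\eta$ such that $\eta n^2\le|\Lambda_n'|/4$, gives the claim.
\end{proof}

\begin{rem}
The number of angles in theorem \ref{thm:upper}(ii) is optimal up to the logarithm. Indeed, $N$ angles provide $N\Ndtc$ numbers, while for small $\eta$ the weights on $W_n$ have order $n^2$ degrees of freedom.
\end{rem}

\section{Conclusions}

For a centred uniform detector with sharp edges, additional angles can replace additional cells on square grids of any resolution, except in a disc of at most three cell widths around the axis. For spline profiles we found this radius exactly and showed that the cost in angles and noise is polynomial in the resolution. Since the continuum operator has a kernel in every annulus, the identifiability comes entirely from the grid. Simulations that generate and invert data on the same grid can therefore display a resolution that is unavailable for general objects.

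Two questions remain. The first is the true order of $\min_{v\in\Lambda_n'}\kappa_v(\mu)$ for a uniform detector, which we have placed between $n^{-4k-2}$ and $n^{-2k-1}$. The second is how far grid ghosts can extend when $E$ has positive rank. Beyond the fourth circle, this leads to rational points on curves of higher genus.

\appendix
\section{Technical lemmas}

Parts (a) and (c) of the next proposition are classical, see \cite[chapters IV and V]{knapp}. Part (b) is a case of Mazur's theorem \cite{mazur}.

\begin{prop}\label{prop:elliptic}
Let $E$ be the curve $y^2=(x-e_1)(x-e_2)(x-e_3)$ with distinct $e_j\in\Q$. The group $E(\Q)$ is finitely generated, and the following hold.
\begin{itemize}
\item[(a)] Define $\Phi(x,y)=(x-e_1,x-e_2,x-e_3)$ modulo nonzero rational squares. A zero entry is replaced by the product of the other two, and the point at infinity is sent to $(1,1,1)$. Then $\Phi$ is a homomorphism with kernel $2E(\Q)$, and its image has order $2^{2+\operatorname{rank}E}$. If the $e_j$ are integers, the squarefree representative of the $j$th entry involves only primes dividing $\prod_{i\ne j}(e_j-e_i)$.
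\item[(b)] The torsion subgroup of $E(\Q)$ is $\Z/2\Z\times\Z/2q\Z$ with $1\le q\le4$.
\item[(c)] Suppose that the $e_j$ are integers, and put $D_E=\prod_{i<j}(e_i-e_j)^2$. The torsion subgroup injects into $E(\mathbb F_p)$ for every odd prime $p$ not dividing $D_E$. An affine rational torsion point has integer coordinates, with $y=0$ or $y^2$ dividing $D_E$.
\end{itemize}
\end{prop}

\begin{prop}[van der Corput, {\cite[Theorem 5.11]{titchmarsh}}]\label{prop:vdc}
Let $\phi$ be a real $C^3$ function on an interval $I$ of length $L\ge1$, with $0<\lambda\le|\phi'''|\le C_0\lambda$. Then
\[
 \Big|\sum_{j\in I\cap\Z}\exp(2\pi i\phi(j))\Big|\le C\big(L\lambda^{1/6}+L^{1/2}\lambda^{-1/6}\big),
\]
where $C$ depends only on $C_0$.
\end{prop}

\begin{thebibliography}{99}

\bibitem{afst} G.~S. Alberti, A.~Felisi, M.~Santacesaria and S.~I. Trapasso, \emph{Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform}, arXiv:2302.03577.

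\bibitem{bl} J.~A. Barker and D.~G. Larman, \emph{Determination of convex bodies by certain sets of sectional volumes}, Discrete Math. \textbf{241} (2001), 79--96.

\bibitem{bbhr} T.~A. Bubba, M.~Burger, T.~Helin and L.~Ratti, \emph{Convex regularization in statistical inverse learning problems}, arXiv:2102.09526.

\bibitem{gg} R.~J. Gardner and P.~Gritzmann, \emph{Discrete tomography: determination of finite sets by X-rays}, Trans. Amer. Math. Soc. \textbf{349} (1997), 2271--2295.

\bibitem{hs} C.~Huck and M.~Spie\ss, \emph{Solution of a uniqueness problem in the discrete tomography of algebraic Delone sets}, arXiv:1101.4149.

\bibitem{katz} M.~B. Katz, \emph{Questions of uniqueness and resolution in reconstruction from projections}, Lecture Notes in Biomathematics, vol.~26, Springer, 1978.

\bibitem{knapp} A.~W. Knapp, \emph{Elliptic curves}, Princeton University Press, 1992.

\bibitem{mazur} B.~Mazur, \emph{Modular curves and the Eisenstein ideal}, Publ. Math. IH\'ES \textbf{47} (1977), 33--186.

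\bibitem{natterer} F.~Natterer, \emph{The mathematics of computerized tomography}, SIAM, 2001.

\bibitem{ono} K.~Ono, \emph{Euler's concordant forms}, Acta Arith. \textbf{78} (1996), 101--123.

\bibitem{rbhr} A.~Rastogi, T.~A. Bubba, T.~Helin and L.~Ratti, \emph{Statistical inverse learning and $\ell^1$-regularization}, arXiv:2607.07468.

\bibitem{tamari} D.~Tamari, \emph{A refined classification of semi-groups leading to generalized polynomial rings with a generalized degree concept}, Proceedings of the International Congress of Mathematicians, Amsterdam, 1954.

\bibitem{titchmarsh} E.~C. Titchmarsh, \emph{The theory of the Riemann zeta-function}, second ed., Oxford University Press, 1986.

\bibitem{yaskin} V.~Yaskin, \emph{Unique determination of convex polytopes by non-central sections}, Math. Ann. \textbf{349} (2011), 647--655.

\end{thebibliography}

\end{document}
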